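# The Exact Complexity of Partitioned Parallelism in Pipelined Operator Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the scheduling of a pipelined operator tree when each operator may be divided among several identical processors. This is the NP-hard problem POTP of Chekuri, Hasan and Motwani. We ask which fractions an optimal schedule can be forced to use, and whether the problem belongs to NP at all. With weights in binary and the number of processors part of the input, we show that deciding whether a response time can be met is complete for the existential theory of the reals, even for trees of maximum degree five. For every real algebraic number $\theta$ there is an instance with integer weights in which every optimal schedule uses a fraction that generates $\mathbb Q(\theta)$. On the positive side, $n$ operators on $p$ processors always have an optimal schedule with at most $n+2p-2$ nonzero fractions, which puts the problem in NP for fixed $p$. We also give a polynomial-time approximation scheme for arbitrary $p$.

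## 1 Introduction

A parallel database system can speed up a pipeline of operators in two ways. It can place different operators on different processors, or it can partition the input of one operator and run a *clone* of the operator on each part [DG92]. Both create communication. Hasan and Motwani [HM94] modeled the first choice as the scheduling of a weighted *Pipelined Operator Tree* (POT). Chekuri, Hasan and Motwani [CHM95] added the second choice and obtained the problem POTP. A schedule now says what fraction of each operator runs on each processor, and the goal is to minimize the largest processor load.

What fractions does an optimal schedule need? Without communication, the fraction $1/p$ suffices on $p$ processors. For a tree with two operators, $0$, $1/p$ and $1$ suffice [CHM95]. In general the loads are linear in the fractions of any one operator, and operators interact only along a tree. One might therefore expect an optimal schedule made of short rational numbers, which would put POTP in NP.

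We show that this expectation fails. Up to renaming processors, the optimal schedules of a tree can reproduce any nonempty bounded solution set of polynomial equations with rational coefficients. With binary weights and $p$ part of the input, POTP is complete for the class $\exists\mathbb R$ of problems reducible to the existential theory of the reals. Thus it is not in NP unless $\mathrm{NP}=\exists\mathbb R$. We know of no earlier $\exists\mathbb R$-completeness result for makespan scheduling.

We then show that this difficulty needs both many processors and an exact answer. For fixed $p$ the problem is in NP. For every fixed $\epsilon>0$ and arbitrary $p$, a performance ratio of $1+\epsilon$ is achievable in polynomial time. To our knowledge, no constant ratio had been published for unrestricted instances of POTP.

Section 2 defines the model and reviews past work. Section 3 describes our approach to the reduction, whose two stages occupy Sections 4 and 5. Section 6 bounds the number of clones, Section 7 develops the approximation scheme, and Section 8 lists open problems.

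## 2 A Model for Partitioned Parallelism

### 2.1 Problem Definition

An operator tree $T=(V,E)$ has $n$ nodes, called operators. Operator $i$ has weight $t_i>0$ and edge $ij$ has weight $c_{ij}>0$. The *net weight* of $i$ is $R_i=t_i+\sum_j c_{ij}$, and $W=\sum_i t_i$.

**Definition 1** *A* schedule *on $p$ processors is a real $n\times p$ matrix $A=(a_{ik})$ with nonnegative entries and row sums $1$.*

Put $h(a,b)=a(1-b)+b(1-a)$. Collecting the two directions of each edge, the load defined in [CHM95] takes the following form.

**Definition 2** *The* load *on processor $k$ is*

$$L_k(A)=\sum_i t_ia_{ik}+\sum_{ij\in E}c_{ij}\,h(a_{ik},a_{jk}). \tag{1}$$

*The* response time *of $A$ is $\max_k L_k(A)$, and $L_{\rm OPT}$ is its minimum over all schedules.*

Equivalently,

$$L_k(A)=\sum_i R_ia_{ik}-2\sum_{ij\in E}c_{ij}\,a_{ik}a_{jk}. \tag{2}$$

The decision version of POTP asks whether $L_{\rm OPT}\le L$. The weights and $L$ are rationals written in binary. Since a schedule has $np$ entries, $p$ is written in unary.

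**Example 1** Take two operators of weight $1$ joined by an edge of weight $1/2$, and let $p=2$. Placing them together gives response time $2$. Placing them apart gives $3/2$. Putting half of each on each processor gives $5/4$. ∎

### 2.2 Prior Results

POT is the case in which all entries must be $0$ or $1$. Chekuri, Hasan and Motwani [CHM95] gave algorithms for it with ratios 3.56 and 2.87. An approximation scheme was later found by Schuurman and Woeginger [SW00]; see also [BSW12].

For POTP, [CHM95] states NP-hardness, solves the two-operator case, and obtains the ratio 3.56 under the assumption $\max_iR_i\le W/p$. Hasan's thesis [Has96] also treats this problem. Partitioning of pipelines under other cost models is studied in [GGW95, GI96].

It is known that $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$; see the survey [SCM24]. We use the following theorem of Abrahamsen, Adamaszek and Miltzow [AAM22]. *It is $\exists\mathbb R$-complete to decide whether a set of equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ has a solution with all variables in $[1/2,2]$.* This problem is called ETR-INV.

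Theorems saying that a solution space can be an arbitrary algebraic set go back to Mnëv [Mne88]. Two devices in our reduction have close precedents. Variables are confined to a tiny range, as in [AMS20, MS21]. Objects are forced into position by their individual sizes, much as pieces are forced by their shapes in [AMS20].

## 3 The Reduction: Our Approach

### 3.1 Diagonal Systems

A *diagonal system* is a set of equations in real variables $X_1,\dots,X_N$, each of which is linear, with rational coefficients, in $X_1,\dots,X_N,X_1^2,\dots,X_N^2$. It is *bounded* if it comes with a rational $\Omega>0$ such that all its real solutions lie in $[-\Omega,\Omega]^N$.

Any system of polynomial equations can be made diagonal by adding variables that are polynomials in the old ones. We name all intermediate results, and write a product $XY$ as $(S^2-X^2-Y^2)/2$ with a new variable $S=X+Y$. For ETR-INV we also express the range of each variable $X$ by $(X-\frac12)(2-X)=Z^2$, with $Z$ new. The result is bounded with $\Omega=4$. Hence solvability of bounded diagonal systems is $\exists\mathbb R$-hard.

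### 3.2 A Two-stage Reduction

Think of an operator that is divided between two processors. Shifting it passes spare capacity from one processor to the other. We abstract the processors as *gates* and such operators as *wires*. Throughout, $\delta=10^{-6}$.

**Definition 3** *A* network *is a connected directed multigraph without loops, whose vertices are gates and whose arcs are wires. Wire $e$ carries a value $x_e\in[-2\delta,2\delta]$. Its* signed value *$s_e$ is $x_e$ at the gate it enters and $-x_e$ at the gate it leaves. Gate $k$ has a* slack *$\Gamma_k$, a rational polynomial of degree at most two in the signed values of its wires, subject to two conditions.*

- *(N1) All terms of degree two have nonnegative coefficients.*
- *(N2) $\partial\Gamma_k/\partial s_e\ge1/2$ for every wire $e$ at $k$, throughout the allowed range.*

**Definition 4** *An assignment of values to the wires is* feasible *if all slacks are nonnegative. A network is* rigid *if all slacks are zero in every feasible assignment.*

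**Definition 5** *The* product graph *has the wires as vertices, and joins $e\ne f$ if $s_es_f$ occurs in some slack. A network is* simple *if no slack contains a square, the product graph is a forest of maximum degree at most three, and adjacent wires in this forest share only one gate.*

The first stage turns a bounded diagonal system into a simple rigid network. The second turns the network into an operator tree.

The obstacle in the first stage is copying. A wire occurs in only two inequalities, and it helps one while hurting the other. So no gate can demand that three wires be equal, and the forest condition limits what can be done with quadratic terms. We will obtain copies from the equality case of $\rho-1\ge\ln\rho$, summed around a cycle of gates.

The obstacle in the second stage is that processors are identical, so any operator may put a tiny fraction on any processor. We will use rigidity to exclude this exactly.

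## 4 From Equations to Networks

We use the name of a wire for its value. Every gate below satisfies (N1) by inspection. At the origin its partial derivatives with respect to signed values are at least $1$, and its coefficients of degree two sum to less than $2000$. Its partial derivatives are therefore at least $1-8000\delta$ everywhere, which gives (N2).

### 4.1 Copying a Value

An *amplifier* is a gate with an input wire $b$, an output wire $b'$, and a third wire. Its *port* $z$ is the signed value of the third wire times a fixed factor between $1$ and $1600$. It has parameters $v,v'\in[0,3]$ and $K\in\{1,2\}$, and its slack is

$$\Gamma=(1+b)(z+vb-v'b')+K(b-b').$$

Put $\rho=(1+b')/(1+b)$ and $\sigma=\Gamma/(1+b)$. Then

$$z=v'b'-vb+K(\rho-1)+\sigma. \tag{3}$$

Let $\lambda_1,\dots,\lambda_m$ be rationals with sum zero whose positive members sum to at most $3$. Arrange them in decreasing order. The partial sums $v_i=\lambda_1+\dots+\lambda_i$ then lie in $[0,3]$, and $v_0=v_m=0$.

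The *chain* with coefficients $\lambda_i$ and parameter $K$ consists of $m$ amplifiers in series. Amplifier $i$ has input $b_{i-1}$, output $b_i$, port $z_i$, and parameters $v=v_{i-1}$, $v'=v_i$ and $K$. We call $z_i$ the port of $\lambda_i$. By (3), if all the $b_i$ equal $b$, then amplifier $i$ has zero slack exactly when $z_i=\lambda_ib$.

**Lemma 1** *If all slacks in a chain are nonnegative, then*

$$\sum_i z_i\ \ge\ K\ln\frac{1+b_m}{1+b_0}.$$

*Equality holds if and only if all slacks are zero and $b_0=\dots=b_m$.*

**Proof:** Let $\psi(\rho)=\rho-1-\ln\rho$. Summing (3) gives

$$\sum_i z_i=K\ln\frac{1+b_m}{1+b_0}+\sum_i\bigl(K\psi(\rho_i)+\sigma_i\bigr). \tag{4}$$

Each $\sigma_i$ is nonnegative. Also $\psi\ge0$, with equality only at $1$. ■

**Example 2** Take the chain with coefficients $3,-1,-2$ and $K=1$, and close it into a ring by identifying $b_3$ with $b_0$. Nonnegative slacks force $z_1+z_2+z_3\ge0$. If the sum is zero, then $(z_1,z_2,z_3)=(3b,-b,-2b)$ for some $b$. The three ports then carry multiples of a single value. ∎

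### 4.2 Squares and Square Roots

Let $\varphi(x)=2x+x^2$, so that $1+\varphi(x)=(1+x)^2$. A *square gate* has input $x$, output $y$ and slack $\varphi(x)-y$. We also need its inverse, with input $y$, output $r$ and constraint $\varphi(r)\le y$. The slack $y-\varphi(r)$ would violate (N1), so we use four gates.

The *root gadget* consists of the ring of Example 2 and one further gate. That gate has inputs $y$ and $u$, output $o$, and slack

$$H=y+u-o+2u^2-uo.$$

Wire $o$ enters the first amplifier of the ring, wire $u$ leaves the second, and wire $r$ leaves the third. The ports are

$$z_1=800\,o,\qquad z_2=-800\,u,\qquad z_3=-1600\,r.$$

**Lemma 2** *If the four slacks of the root gadget are nonnegative, then $\varphi(r)\le y$. When $y=\varphi(r)$, they are all nonnegative if and only if $u=r$, $o=3r$ and $b_0=b_1=b_2=800r$. In that case they are all zero.*

**Proof:** Put $\xi=(o-u)/2$. Expanding shows that

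$$H=y-\varphi(\xi)+(\xi-u)^2.$$

Let $Z=z_1+z_2+z_3=1600(\xi-r)$, and note that $Z\le1$. By (4), $Z=\sum_i(\psi(\rho_i)+\sigma_i)$, a sum of nonnegative terms. For $0<\rho\le2$ we have $\psi(\rho)=\int_1^\rho(t-1)t^{-1}dt\ge(\rho-1)^2/4$. Therefore

$$|\rho_i-1|\le2\sqrt Z,\qquad |b_2-b_1|=(1+b_1)|\rho_2-1|\le4\sqrt Z,\qquad \sigma_1+3\sigma_2\le3\sqrt Z.$$

By (3),

$$1600(\xi-u)=z_1+3z_2=6(b_2-b_1)+(\rho_1-1)+3(\rho_2-1)+\sigma_1+3\sigma_2.$$

The right side has absolute value at most $35\sqrt Z\le40\sqrt Z$. Hence $(\xi-u)^2\le Z/1600=\xi-r$, and

$$y-\varphi(r)=H+\varphi(\xi)-\varphi(r)-(\xi-u)^2\ \ge\ H+(\xi-r)(1+\xi+r)\ \ge\ 0.$$

If $y=\varphi(r)$, then $H=0$ and $Z=0$. Lemma 1 now gives the stated values. Conversely, substituting these values makes all four slacks zero. ■

### 4.3 Assembling the Network

Take a bounded diagonal system and substitute $x_j=\delta X_j/(800\Omega)$. Every real solution now has $|x_j|\le\delta/800$. Since $x_j^2=\varphi(x_j)-2x_j$, we can write the equations as

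$$\sum_{j=1}^N\bigl(\lambda_{ij}x_j+\mu_{ij}\varphi(x_j)\bigr)=\kappa_i,\qquad i=1,\dots,m. \tag{5}$$

Append the negative of the sum of all equations. We may then assume that $\sum_i\kappa_i=0$, and that $\sum_i\lambda_{ij}=\sum_i\mu_{ij}=0$ for each $j$. After scaling all equations by a common factor, we may also assume that $\sum_{i,j}(|\lambda_{ij}|+|\mu_{ij}|)\le1$.

For each variable $j$ we build a cycle of four parts:

1. the chain with coefficients $(\lambda_{ij})_i$ and $K=2$, from a wire $x_j$ to a wire $\bar x_j$;
2. a square gate from $\bar x_j$ to a wire $y_j$;
3. the chain with coefficients $(\mu_{ij})_i$ and $K=1$, from $y_j$ to a wire $\bar y_j$;
4. a root gadget from $\bar y_j$ back to $x_j$.

For each equation $i$ we add an *equation gate*. It has one output wire leading to the amplifier of each $\lambda_{ij}$ and each $\mu_{ij}$. These wires are the ports of those amplifiers, with factor $1$. The slack of the gate is $\kappa_i$ minus the sum of its outputs.

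**Lemma 3** *This network is rigid. Reading off the wires $x_1,\dots,x_N$ is a bijection from its feasible assignments to the real solutions of (5). In a feasible assignment each wire lies in $[-\delta,\delta]$ and equals a fixed rational polynomial in $x_1,\dots,x_N$.*

**Proof:** Consider a feasible assignment. Let $P_j$ be the sum of the ports in parts 1 and 3 of cycle $j$. By Lemma 1,

$$P_j\ \ge\ 2\ln\frac{1+\bar x_j}{1+x_j}+\ln\frac{1+\bar y_j}{1+y_j}\ =\ \ln\frac{(1+\bar x_j)^2}{1+y_j}+\ln\frac{1+\bar y_j}{(1+x_j)^2}\ \ge\ 0.$$

The last two logarithms are nonnegative by the square gate and Lemma 2, respectively.

The slacks of the equation gates sum to $-\sum_jP_j$. So these slacks are all zero, and every inequality above is an equality. By Lemmas 1 and 2, all other slacks are zero as well. The wires along the first chain equal $x_j$, those along the second equal $\varphi(x_j)$, and those inside the root gadget equal $x_j$, $3x_j$ or $800x_j$. The outputs of equation gate $i$ are $\lambda_{ij}x_j$ and $\mu_{ij}\varphi(x_j)$, so (5) holds. It follows that $|x_j|\le\delta/800$, and all wires lie in $[-\delta,\delta]$.

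Conversely, for any solution of (5), these values lie in the allowed range and make every slack zero. ■

**Lemma 4** *The network can be made simple, in polynomial time, while keeping the properties in Lemma 3.*

**Proof:** We first remove squares. Each gate has at most one square term $\gamma x^2$, where $0<\gamma\le3$ and $x$ is an input. Give the gate two more inputs $w,w'$, both leaving a new gate with slack $-w-w'$. Replace $\gamma x^2$ by

$$w+w'+\gamma(2xw+ww').$$

Feasibility requires $w'\le-w$. At $w'=-w$, the modified slack equals the old slack minus $\gamma(x-w)^2$. By (N2), it is strictly smaller when $w'<-w$. So in a feasible assignment all old slacks are nonnegative, and hence zero. This forces $w=x$ and $w'=-x$. Conversely, these values extend every old feasible assignment with zero slacks.

Next we subdivide every wire. Its first half $e'$ enters a new gate, its second half $e''$ leaves that gate, and the new slack is $e'-e''$. In a feasible assignment, raising each $e''$ to $e'$ gives a feasible assignment of the previous network. If anything was actually raised, some slack is now positive, contradicting rigidity. So the two halves agree, and the properties are preserved.

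Each wire now meets exactly one gate that is not a subdividing gate. The product graph is therefore the disjoint union of the product graphs of the individual gates. At an amplifier, $b$ is adjacent to at most the port wire, $b'$ and $w$. At the gate with slack $H$, $u$ is adjacent to $o$ and $w$. At a square gate, the input is adjacent to $w$. The only other edges are the pairs $ww'$. This is a forest of maximum degree at most three. Adjacent wires lead to different subdividing gates, so they share only one gate. ■

## 5 From Networks to Operator Trees

Fix a simple rigid network with $p$ gates. We first make rigidity quantitative.

**Lemma 5** *One can compute in polynomial time a rational $M>0$ with the following property. If all wires lie in $[-\delta,\delta]$ and all slacks are at least $-\epsilon$, where $\epsilon>0$, then all slacks are at most $M\epsilon$.*

**Proof:** Let $G\ge1$ be a rational bound on all slacks and their partial derivatives over the allowed range. Put $M_0=(1+2G)^p$ and $M=2GM_0/\delta$. If $2M_0\epsilon>\delta$, then every slack is at most $G<M\epsilon$. So assume $2M_0\epsilon\le\delta$.

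Choose any gate $k$ and a spanning tree of the network rooted at $k$, ignoring directions. Visit the other gates, children before parents. If the visited gate has slack $-d<0$, increase by $2d$ the signed value there of the wire to its parent. By (N2) its slack becomes nonnegative. The parent loses at most $2Gd$, and no other gate is affected.

By induction, after $j$ visits no gate has lost more than $((1+2G)^j-1)\epsilon$. Each wire thus moves at most once, by at most $2M_0\epsilon\le\delta$, and stays in the allowed range. At the end every gate other than $k$ has nonnegative slack. By rigidity the slack of $k$ is then at most zero. It was therefore at most $M_0\epsilon\le M\epsilon$ at the start. ■

### 5.1 The Construction

There is one processor for each gate and one *wire operator* for each wire. Suppose wire $e$ has a value in $[-\delta,\delta]$. We represent this value by placing the fraction

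$$a_{ek}=\tfrac12(1-s_e/\delta)$$

on each of its two ends $k$, where $s_e$ is its signed value at $k$. The two fractions sum to $1$.

Substituting $s_e=\delta(1-2a_{ek})$ in the slack gives

$$-\Gamma_k=\text{constant}+\sum_e g_{ek}a_{ek}-2\sum_{ef}c_{ef}\,a_{ek}a_{fk}. \tag{6}$$

The last sum is over the products in $\Gamma_k$, and $c_{ef}$ is $2\delta^2$ times the coefficient of $s_es_f$. It is positive by (N1). Apply (N2) at the point where all fractions on $k$ equal $1$. This shows that $g_{ek}$ exceeds twice the sum of $c_{ef}$ over the products at $k$ that involve $e$. Put

$$D=\max_{e,k}g_{ek},\qquad B=2D+pD(M+2).$$

A *block* is a pair of operators joined by a *heavy* edge, whose weight $F$ is chosen last. Like the worthless edges of [HM94], it serves to keep its endpoints together. Every block will *belong* to a gate. We build the tree as follows.

1. Join the wire operators according to the product graph, with edge weights $c_{ef}$. If $e$ has ends $k$ and $l$, give it the weight $t_e=(g_{ek}+g_{el})/2-\sum_fc_{ef}$, which is positive.
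2. For each wire $e$ and each end $k$, create an *anchor block* belonging to $k$. Join one of its operators to $e$ by an edge of weight $(B-g_{ek})/2$.
3. For each gate $k$, create a *base block* belonging to $k$.
4. The result is a forest in which each component contains a block. Choose one block operator in each component, and join the chosen operators in a path with edges of weight $1$.

This is a tree of maximum degree at most five. Every wire operator has net weight exactly $B$. For the moment, give each block operator weight $1$.

**Definition 6** *A schedule is* standard *if each block lies entirely on the processor of its gate, and each wire operator uses only the processors at its two ends.*

Standard schedules correspond bijectively to assignments with values in $[-\delta,\delta]$. Consider (2) for a standard schedule. Since the anchor of $e$ at $k$ is on processor $k$, the linear coefficient of $a_{ek}$ is $B-(B-g_{ek})=g_{ek}$. Since adjacent wires share only one gate, the products that survive on $k$ are exactly those in (6). The load on $k$ is therefore $C_k-\Gamma_k$ for a constant $C_k$. By (1), $C_k$ does not depend on $F$.

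We now give the blocks *sizes*. Number the anchor blocks $1,\dots,q$ and give the $j$th the size $2^j$. Let $U=2^{q+2}$. The base block of $k$ has size $U$ minus the total size of the anchor blocks belonging to $k$. This exceeds $U/2$.

Let $C=\max\{0,C_1,\dots,C_p\}$. Add $C+1$ times the size of each block to the weight of one of its operators. Add a further $C-C_k$ to one operator in the base block of $k$. With $L^*=(C+1)U+C$, every standard schedule now satisfies

$$L_k=L^*-\Gamma_k. \tag{7}$$

Finally, let $Q$ be the largest net weight of a block operator, not counting its heavy edge, and set $F=\max\{4pL^*,3Q\}$. All these numbers have polynomially many bits.

### 5.2 Analysis

**Lemma 6** *Let $A$ have response time at most $L^*$. There is a schedule $A'$ that puts each block entirely on one processor and has $L_k(A')\le L_k(A)$ for all $k$. One of these inequalities is strict unless $A'=A$.*

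**Proof:** Let $a_k,a'_k$ be the fractions of the two operators of a block. The heavy edge contributes at most $pL^*$ to the total load, so

$$2-2\sum_ka_ka'_k=\sum_kh(a_k,a'_k)\le\tfrac14.$$

Hence $a_l\ge7/8$ for some $l$. Since $|a-a'|\le h(a,a')$, also $a'_l\ge5/8$.

Move both operators entirely to $l$. Let $\Delta_k$ be the sum of the absolute changes in $a_k$ and $a'_k$. We have $h(a,a')\ge(a+a')/2$ for $a,a'\le1/2$, and $h(1-a,1-a')=h(a,a')$. So the cost of the heavy edge on $k$ falls by at least $F\Delta_k/2$. Since $h$ is 1-Lipschitz in each argument, the other terms of (1) rise by at most $Q\Delta_k$. The load on $k$ thus falls by at least $Q\Delta_k/2$. Repeat for every block. ■

**Lemma 7** *A schedule with response time at most $L^*$ that puts each block entirely on one processor is standard, after renaming processors.*

**Proof:** The total size on a processor is an integer no larger than $L^*/(C+1)<U+1$. All sizes together sum to $pU$, so each processor receives exactly $U$. No two base blocks fit together, so each processor has exactly one. Name the processor after the gate of its base block. By uniqueness of binary representation, it holds exactly the anchor blocks belonging to that gate.

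Let $\omega_k$ be the sum of the fractions on $k$ of wire operators that do not have $k$ as an end. Suppose $\omega=\sum_k\omega_k>0$. Move these stray fractions, one at a time, to an end of their wire.

By (2), the derivative $\partial L_k/\partial a_{ek}$ is at most $g_{ek}\le D$ when $k$ is an end of $e$. Otherwise it is at least $B-2\sum_fc_{ef}\ge B-2D$. The resulting standard schedule therefore has load at most $L^*+D\omega-(B-2D)\omega_k$ on $k$. By (7), its assignment satisfies

$$\Gamma_k\ \ge\ (B-2D)\omega_k-D\omega\qquad\text{for all }k.$$

All slacks are at least $-D\omega$. A gate with $\omega_k\ge\omega/p$ has slack at least $(M+1)D\omega$. This contradicts Lemma 5, so $\omega=0$. ■

**Theorem 1** *Given a bounded diagonal system, one can construct in polynomial time a tree of maximum degree at most five with positive integer weights, a number $p$, and a bound $L^*$, such that:*

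1. *No schedule has response time less than $L^*$.*
2. *Up to renaming processors, the schedules with response time $L^*$ correspond bijectively to the real solutions $X$ of the system.*
3. *The entries of the schedule for $X$ are fixed rational polynomials in $X$. For each $j$, one entry equals $\frac12+X_j/(1600\,\Omega)$.*

**Proof:** Apply the construction to the network of Lemma 4. Let $A$ have response time at most $L^*$, and take $A'$ from Lemma 6. By Lemma 7, we may rename processors so that $A'$ is standard. By (7) its assignment is feasible. Rigidity gives $L_k(A')=L^*$ for all $k$. No inequality in Lemma 6 can then be strict, so $A=A'$.

Conversely, every feasible assignment lies in $[-\delta,\delta]$ and gives a standard schedule with all loads $L^*$. The three claims now follow from Lemmas 3 and 4. The entry in claim 3 is the fraction of wire $x_j$ on the gate it leaves. Multiplying all weights and $L^*$ by a common denominator makes them integers. ■

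**Theorem 2** *With weights in binary and $p$ part of the input, the decision version of POTP is $\exists\mathbb R$-complete, even for trees of maximum degree five.*

**Proof:** The conditions on $A$ form a polynomial-size system of linear and quadratic constraints, which gives membership. Hardness follows from Section 3.1 and Theorem 1. ■

**Corollary 1** *The following hold for instances with integer weights.*

1. *For every real algebraic $\theta$, there is an instance in which every optimal schedule has an entry that generates $\mathbb Q(\theta)$.*
2. *There are instances of size polynomial in $N$ whose optimal schedule is unique up to renaming, is rational, and needs at least $2^{N-1}$ bits to write down.*
3. *Every nonempty compact real algebraic set defined over $\mathbb Q$ is homeomorphic to the set of optimal schedules of some instance, taken up to renaming.*

**Proof:** For claim 1, let $f$ be the minimal polynomial of $\theta$, and let $[a,b]$ be a rational interval containing $\theta$ and no other root of $f$. Make the system $f(X)=0$, $(X-a)(b-X)=Y^2$ diagonal and apply Theorem 1. For claim 2, use $X_1=1/2$ and $X_{j+1}=X_j^2$ for $j<N$, with $\Omega=1$. For claim 3, note that making a system diagonal preserves its solution set up to homeomorphism. ■

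In particular, some instances have no optimal schedule expressible by radicals.

## 6 The Number of Clones

Although the fractions can be complicated, few of them are needed. We apply the familiar count of nonzero variables in a basic solution (as in [LST90]) to each side of the tree in turn.

**Theorem 3** *Every instance has an optimal schedule with at most $n+2p-2$ positive entries. For each fixed $p$, the decision version of POTP is in NP.*

**Proof:** Let $V_1,V_2$ be the two color classes of the tree. Take an optimal schedule and fix its rows in $V_2$. By (2), choosing the rows in $V_1$ to minimize the response time $L$ is a linear program. In standard form it has $|V_1|+p$ equations. A basic optimal solution has at most that many nonzero variables, and $L$ is one of them. So the rows in $V_1$ need at most $|V_1|+p-1$ positive entries. Now fix these new rows and do the same for $V_2$.

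In the resulting schedule at most $2p-2$ operators are divided, and together they have at most $4p-4$ positive entries. For fixed $p$, guess which entries are positive. What remains is a system of constraints of degree at most two in a constant number of real variables. Such systems are decidable in polynomial time [Ren92]. ■

The bound is attained for every $p$ by the tree of Example 1. If its two fractions on a processor sum to $s$, the load is at least $\frac32s-\frac14s^2$, with equality only when they are equal. This function is strictly increasing on $[0,2]$. Hence the only optimal schedule has all $2p$ entries equal to $1/p$.

## 7 The RoundedClones Algorithm

We follow the approach of [CHM95], in which the tree is first cut into fragments and the fragments are then scheduled. Large and small fragments are treated as Hochbaum and Shmoys [HS87] treat large and small jobs. The closest earlier result is the scheme for POT [SW00, BSW12].

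The new issue is how to round fractions. A uniform grid fails, because a heavy edge makes the load very sensitive to a fraction near $1$. We instead round $1-a$ geometrically.

Fix $0<\epsilon\le1$ and a target response time, and scale the weights so that the target is $1$. Let $J$ be the least positive integer for which $\tau=(1+\epsilon)^{-J}$ satisfies $4\tau\sum_{ij\in E}c_{ij}\le\epsilon$. Put

$$\Phi=\{1-(1+\epsilon)^{-j}:1\le j\le J\}.$$

**Definition 7** *A* fragmentation *gives each operator a list of clones, with fractions in $\Phi$ that sum to at most $1$. The rest of the operator is* loose. *For each edge $ij$ it also gives a partial matching between the clones of $i$ and those of $j$. The connected components formed by these matchings are the* fragments.

An operator has at most $1+1/\epsilon$ clones. A path in a fragment projects to a walk in $T$ that never backtracks. So a fragment contains at most one clone of each operator and projects onto a subtree.

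The *weight* of a fragment is the load (1) that it would cause alone on a processor. Its *rounded weight* is obtained by rounding each term of (1) up to a multiple of $\epsilon/(2n)$. A loose fraction $f$ of operator $i$ has weight $fR_i$, which we do not round.

A *placement* puts each fragment on one processor and divides the loose parts arbitrarily. In the resulting schedule, each load is at most the total weight placed on that processor. Indeed, the linear terms of (2) add, and combining pieces can only increase the products that are subtracted.

**Lemma 8** *If $L_{\rm OPT}\le1$, some fragmentation has a placement in which the rounded weights and loose weights on each processor total at most $1+4\epsilon$.*

**Proof:** Round each entry $a$ of an optimal schedule down to the nearest $\tilde a\in\Phi\cup\{0\}$. Then $a-\tilde a\le\epsilon(1-a)+\tau$. Make each nonzero $\tilde a$ a clone, and leave $a-\tilde a$ loose on the same processor. Match clones of adjacent operators when they share a processor.

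For two entries $a,b$ we have

$$ab-\tilde a\tilde b\ \le\ (a-\tilde a)b+(b-\tilde b)a\ \le\ \epsilon\,h(a,b)+2\tau.$$

By (2), the weight placed on processor $k$ is

$$L_k+2\sum_{ij\in E}c_{ij}(a_{ik}a_{jk}-\tilde a_{ik}\tilde a_{jk})\ \le\ (1+2\epsilon)L_k+\epsilon\ \le\ 1+3\epsilon.$$

The fragments on $k$ project to disjoint, nonadjacent subtrees. Together they have fewer than $2n$ nonzero terms, so rounding adds at most $\epsilon$. ■

From now on we consider only fragmentations in which all rounded weights are at most $1+4\epsilon$. A fragment is *large* if its rounded weight exceeds $\epsilon$, and *small* otherwise. The *class* of a large fragment is its rounded weight, rounded up further to a multiple of $\epsilon^2$. The *profile* of a fragmentation counts its large fragments in each class. Its *residue* is the total rounded weight of its small fragments plus the total loose weight.

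**Lemma 9** *For fixed $\epsilon$, one can find in polynomial time a fragmentation of least residue for every attainable profile.*

**Proof:** Root the tree and use dynamic programming. A subproblem consists of an operator $i$ and the subtrees of its first few children. A fragment is *closed* if it contains no clone of $i$. A state records the fraction of each clone of $i$, the rounded weight accumulated so far by the fragment of that clone, and the profile of the closed fragments. For each state we keep the least residue due to closed fragments and loose parts.

To begin at $i$, choose its clones. A clone with fraction $a$ starts with the rounded term $t_ia$, and the residue is the loose weight of $i$.

To attach a child $j$, choose a current state of $i$, a final state of $j$, and a partial matching between their clones. Add the two profiles and the two residues. A matched pair with fractions $a,b$ merges two fragments and adds the rounded term $c_{ij}h(a,b)$. An unmatched clone with fraction $a$ adds the rounded term $c_{ij}a$ to its fragment. The fragments of unmatched clones of $j$ become closed, and enter the profile or the residue. Discard any result containing a fragment of rounded weight above $1+4\epsilon$. At the root, close all fragments.

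The choices that remain depend only on the state, so the computation is correct. A state has $O(1/\epsilon)$ clones, each with $J$ possible fractions and $O(n/\epsilon)$ possible weights. It also has $O(1/\epsilon^2)$ counts, each $O(n/\epsilon)$. For fixed $\epsilon$, $J$ is polynomial in the input length, and hence so are the numbers of states and transitions. ■

Let $P=(1+\epsilon)(1+4\epsilon)$.

**The RoundedClones Algorithm:**
**Input:** Operator tree $T$ scaled to target $1$, number of processors $p$, parameter $\epsilon$.
**Output:** A schedule, or failure.

1. Compute the fragmentations of Lemma 9.
2. Find one whose large fragments, measured by class, fit in $p$ bins of capacity $P$, and whose classes and residue total at most $pP$. If there is none, fail.
3. Place the large fragments according to this packing.
4. Add each small fragment to a processor with the least weight so far, counting large fragments by class and small ones by rounded weight.
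5. Divide the loose parts among the processors with weight below $P$, raising none of them above $P$.

**Theorem 4** *POTP has a polynomial-time approximation scheme, with $p$ part of the input.*

**Proof:** Step 2 is bin packing with a constant number of item sizes, which dynamic programming solves in polynomial time [HS87]. Passing to classes enlarges a large fragment by a factor of at most $1+\epsilon$. So if $L_{\rm OPT}\le1$, the profile from Lemma 8 passes Step 2.

Suppose Step 2 succeeds. The total weight is at most $pP$. Hence Step 4 always chooses a processor with weight at most $P$, and Step 5 has enough room. The response time is at most $P+\epsilon\le1+10\epsilon$.

Since $W/p\le L_{\rm OPT}\le W$, we run the algorithm for the targets $(1+\epsilon)^jW/p$ with $0\le j\le\lceil\log_{1+\epsilon}p\rceil$, and keep the best schedule. The performance ratio is at most $(1+\epsilon)(1+10\epsilon)$. ■

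## 8 Future Work

Our reduction uses exponentially large weights, both to position the blocks and to exclude stray fractions. We do not know whether POTP remains $\exists\mathbb R$-complete when weights are written in unary. It is also open whether the degree bound can be lowered from five to two, so that the result holds for paths.

The exponent in the running time of RoundedClones grows with $1/\epsilon$. A scheme for POTP whose exponent is independent of $\epsilon$ would be closer to the needs of a query optimizer.
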